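# The Strong Law for the Correlation Integral at Vanishing Scales

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine exactly for which bandwidths the kernel correlation integral, the U-statistic behind the dimension estimator of Hein and Audibert, obeys the strong law of large numbers. The criterion is a series test that holds for every probability measure on $\mathbb R^d$ and uniformly over arbitrary sets of bandwidths. For square integrable densities on a compact $m$-dimensional submanifold, the test does not depend on the density. For regular bandwidths it then reads $n^2h^m/\log\log n\to\infty$, in place of the sufficient condition $nh^m/\log n\to\infty$. We also compute the exact almost sure error at the threshold, and we prove that the estimator is strongly consistent at its data-driven scale.

## 1. Introduction

Many estimators of intrinsic dimension count close pairs of sample points, following Grassberger and Procaccia (1983). For an i.i.d. sample with density $p$ on an $m$-dimensional submanifold of $\mathbb R^d$, Hein and Audibert (2005) study the weighted count
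$$U_{n,h}=\binom n2^{-1}\sum_{i<j\le n}\frac1{h^m}\,k\big(\|X_i-X_j\|^2/h^2\big).$$
Their main result, Theorem 2 of their paper, is a deviation bound with exponent of order $nh^m$. It gives convergence of $U_{n,h}$ to a multiple $\theta$ of $\int p^2$ as $h\to0$, in probability if $nh^m\to\infty$ and almost surely if $nh^m/\log n\to\infty$. The manifold, the density and the kernel are assumed smooth.

Later work falls into three groups. The first uses second moments and shows that the relevant sample size is the number $n^2h^m$ of close pairs (Giné & Nickl, 2008; Grillet & Souto, 2022).

The second group gives exponential inequalities. Those of Giné et al. (2000) and, for Poisson samples, Bachmann and Reitzner (2018) have exponent of order $nh^{m/2}$ at a fixed relative error. Bonnet and Gusakova (2024) gain a logarithm for Poisson samples, which is optimal as the deviation tends to infinity. Strong laws for bounded Lebesgue densities appear in Penrose (2003, Chapter 3) and Bachmann and Reitzner (2018, Theorem 4.3). The latter requires $n^2h^m$ to grow like a power of $n$. Even with a blocking argument, an exponent $nh^{m/2}$ reaches only $n^2h^m\gg(\log\log n)^2$.

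The third group describes large deviations for uniform samples. Chatterjee and Harel (2020) show that, for polynomial bandwidths, an excess of pairs comes from a single cluster. Hirsch and Owada (2023) and Hirsch and Willhalm (2023) find Poisson behavior for small components and for lower tails in the sparse regime. Guarantees for other dimension estimators are given by Kim et al. (2019) and Block et al. (2022).

We know of no earlier necessary and sufficient condition for the strong law. We give one with no assumption on the law $P$ of the sample. Let
$$C(h)=\Pr(\|X_1-X_2\|\le h),\qquad Q(h)=\sup_xP(B(x,h)),$$
where balls are closed, and put
$$z=n\sqrt{C(h)},\qquad L=\log\Big(1+\frac{\sqrt{C(h)}}{Q(h)}\Big),\qquad \Phi(n,h)=\min\{z^2,\,zL\}.\tag{1}$$
Theorem 2 shows that, for any sequence $h_n$, the ratio $U_{n,h_n}/\mathbb EU_{n,h_n}$ tends to $1$ almost surely **if and only if**
$$\sum_j\ \max_{2^j\le n<2^{j+1}}e^{-c\,\Phi(n,h_n)}<\infty\qquad\text{for every }c>0 .$$

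The term $z^2$ is the cost of many extra isolated pairs, and $zL$ is the cost of one cluster. Theorem 3 shows that on a submanifold the cluster term never affects the test, even for unbounded densities. The threshold is then $n^2h^m\asymp\log\log n$, and we find the exact almost sure error there. For general measures, $(\log\log n)^2$ close pairs can be insufficient.

The form of the test follows Prokhorov (1959). Poisson-type laws at the scale $\log\log n$ go back to Kiefer (1972).

## 2. Theoretical Background

Let $X_1,X_2,\dots$ be i.i.d. with an arbitrary Borel law $P$ on $\mathbb R^d$. Throughout, the kernel satisfies the following.

**Assumption 1**
- $k:[0,\infty)\to[0,1]$ *is non-increasing and* $k(0)=1$,
- $0<\int_{\mathbb R^d}k(\|y\|^2)\,dy<\infty$.

Up to a constant factor, this covers the kernels of Hein and Audibert (2005), the indicator kernel and the Gaussian kernel. Fix $\sigma\in(0,1]$ with $k(\sigma^2)>0$. We write $g(x,y)=k(\|x-y\|^2/h^2)$, abbreviate $g(X_1,X_2)$ to $g$ inside expectations, and set
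$$S=S_{n,h}=\sum_{i<j\le n}g(X_i,X_j),\quad \lambda=\mathbb ES,\quad \mu=n\sup_x\mathbb E\,g(x,X_1),\quad R_{n,h}=\frac S\lambda=\frac{U_{n,h}}{\mathbb EU_{n,h}}.$$
Unless stated otherwise, the constants in $\lesssim$ and $\asymp$ depend only on $d$ and $k$.

**Lemma 1** *We have $\mathbb Eg\asymp\mathbb Eg^2\asymp C(h)$, $\ Q(\sigma h/2)\asymp Q(h)\lesssim\sqrt{C(h)}$, and*
$$\lambda\asymp z^2,\qquad \mu\asymp nQ(h)=\frac z{e^L-1},\qquad L\gtrsim1 .$$
*Moreover, $\mathbb E\min(g,\eta)/\mathbb Eg\to0$ as $\eta\to0$, uniformly in $h$.*

**Proof:** Let $t\ge1$. Covering a large ball by small ones gives $Q(th)\lesssim t^dQ(h)$. Partition $\mathbb R^d$ into cubes of diameter $h$, with masses $w_i$. Then $\sum w_i^2\le C(h)$, each cube is within distance $th$ of $O(t^d)$ cubes, and $2w_iw_j\le w_i^2+w_j^2$. Hence $C(th)\lesssim t^dC(h)$. In particular, $Q(h)^2\le C(2h)\lesssim C(h)$.

For $0<s<1$ let $r(s)=\sup\{r\ge0:k(r^2)>s\}$. By Assumption 1, $\int_0^1r(s)^d\,ds<\infty$. Furthermore,
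$$\mathbb E\min(g,\eta)\le\int_0^\eta C(r(s)h)\,ds\lesssim C(h)\int_0^\eta\max\{1,r(s)\}^d\,ds\qquad(\eta\le1).$$
In the same way $\mathbb Eg(x,X_1)\lesssim Q(h)$. The matching lower bounds follow from $g(x,y)\ge k(\sigma^2)\mathbb 1_{\|x-y\|\le\sigma h}$. □

When we specialize to submanifolds, we use the next assumption. Here $1\le m\le d$, and $\mathcal H^m$ is the $m$-dimensional Hausdorff measure.

**Assumption 2**
- $P$ *has a density $p$ with respect to $\mathcal H^m$ on a set $M$ that is a countable union of $m$-dimensional $C^1$ submanifolds,*
- $p^*(x)=\sup_{r>0}r^{-m}P(B(x,r))$ *is $P$-integrable.*

The second condition holds for every $p\in L^2$ as soon as $\mathcal H^m(M\cap B(x,r))\le Ar^m$ for $x\in M$ and $r\le r_0$. Indeed, on $M$ the function $p^*$ is then at most $r_0^{-m}$ plus $A$ times the centered maximal function of $p$. The centered maximal operator of any Radon measure on $\mathbb R^d$ is bounded on $L^2$ (Mattila, 1995, Theorem 2.19).

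This covers all compact $C^1$ submanifolds, with or without boundary, and their finite unions. By volume comparison, it also covers the manifolds without boundary admitted by Hein and Audibert (2005). In general, the domination used in the proof of their Proposition 2 implies the second condition.

Put $C_1=\int_{\mathbb R^m}k(\|y\|^2)\,dy$ and $\theta=C_1\int_Mp^2\,d\mathcal H^m$. Let $\omega_m$ be the volume of the unit ball of $\mathbb R^m$.

**Proposition 1** *Under Assumption 2, $0<\theta<\infty$. As $h\to0$, we have $C(h)\sim\omega_mh^m\int p^2$, $\ \mathbb EU_{n,h}\to\theta$, and for every real $u$*
$$\frac{\mathbb E(e^{ug}-1-ug)}{\mathbb Eg}\to\frac1{C_1}\int_{\mathbb R^m}\Big(e^{uk(\|y\|^2)}-1-uk(\|y\|^2)\Big)dy.\tag{2}$$
*Furthermore, if $L_b$ is the infimum of $L$ over $2^{-b-1}<h\le2^{-b}$, then*
$$\sum_{b\ge0}e^{-3L_b}<\infty.\tag{3}$$

**Proof:** By the density theorem for rectifiable measures, $r^{-m}P(B(x,r))\to\omega_mp(x)$ for $P$-almost every $x$ (Ambrosio et al., 2000, Theorem 2.83). So $C(r)/r^m$ is bounded by $\mathbb Ep^*(X_1)$ and tends to $\omega_m\int p^2$, by dominated convergence.

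Let $f$ be non-decreasing and Lipschitz on $[0,1]$ with $f(0)=0$. The level sets of $f(k(\|\cdot\|^2))$ are balls. Integrating over the levels and using dominated convergence again gives
$$h^{-m}\mathbb Ef(g)\to\int p^2\cdot\int_{\mathbb R^m}f(k(\|y\|^2))\,dy.$$
The choices $f(t)=t$ and $f(t)=|e^{ut}-1|$ prove the stated limits.

For (3), put $Z=p^*(X_1)$, $y_b=2^{bm/2}$ and $a_b=y_bQ(2^{-b})$. Some ball of radius $2^{-b}$ has mass at least $a_b/(2y_b)$, and on this ball $p^*\ge2^{-m-1}a_by_b$. Hence
$$\frac12\sum_ba_b\min\{2^{-m-1}a_b,1\}^2\le\mathbb E\sum_b\frac{\min\{Z,y_b\}^2}{y_b}\le\frac{2\,\mathbb EZ}{1-2^{-m/2}},$$
where the last step sums two geometric series. Thus $\sum a_b^3<\infty$. Since $e^{-L}\le Q(h)/\sqrt{C(h)}$, we have $e^{-L_b}=O(a_b)$. □

We turn to the fluctuations. Lemma 2 and Theorem 1 use no geometry. In both, $g$ is any symmetric measurable function with values in $[0,1]$, $\lambda=\mathbb ES$, and $\mu>0$ is any upper bound for $n\sup_x\mathbb Eg(x,X_1)$. The case $\lambda=0$ is trivial.

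Write $g_{ij}=g(X_i,X_j)$ for $i\ne j$, and $g_{ii}=0$. For an integer $\kappa\ge1$, call $V\subset\{1,\dots,n\}$ a *cover* if $\sum_{j\notin V}g_{ij}<\kappa$ for every $i\le n$. Let $N_\kappa$ be the smallest size of a cover. Let $T_\kappa$ be the maximum, over covers $V$, of the total weight $\sum g_{ij}$ of the pairs outside $V$. Then
$$S\le T_\kappa+\kappa N_\kappa+N_\kappa^2/2.\tag{4}$$

This decomposition and parts (a) and (b) below adapt the bounded-degree and star-packing method of Warnke (2017) to weights. Part (c) differentiates the Laplace transform as in Janson (1990), with Jensen's inequality replacing a correlation inequality.

**Lemma 2** *For $t,u,v>0$:*

*(a)* $\Pr(T_\kappa\ge\lambda+t)\le\exp\big(-t^2/(4\kappa(\lambda+t))\big)$.

*(b)* $\Pr(N_\kappa>v)\le\beta^{\lfloor v/(\kappa+1)\rfloor+1}$, *where* $\beta=(2\lambda+v\mu)\mu^{\kappa-1}/\kappa!$.

*(c)* $\log\mathbb Ee^{-uS}\le-\binom n2\mathbb E(1-e^{-ug})\exp(-2u\mu e^{u\mu})$.

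**Proof:** (a) Let $r=\lceil t/(2\kappa)\rceil$. Let $W$ be the sum, over ordered $r$-tuples of disjoint pairs, of the product of their weights. Independence gives $\mathbb EW\le\lambda^r$.

Outside a cover, each pair meets pairs of total weight less than $2\kappa$. So $T_\kappa\ge\lambda+t$ implies $W\ge\prod_{l=0}^{r-1}(\lambda+t-2\kappa l)$. The claim follows from Markov's inequality and
$$\sum_{l=0}^{r-1}\log\Big(1+\frac{t-2\kappa l}\lambda\Big)\ge\sum_{l=0}^{r-1}\frac{t-2\kappa l}{\lambda+t}\ge\frac{t^2}{4\kappa(\lambda+t)}.$$

(b) A star consists of a center $i$ and an ordered list of $\kappa$ distinct leaves $j\ne i$. Its weight is $\prod_jg_{ij}$. Let $r=\lfloor v/(\kappa+1)\rfloor+1$. Consider sequences of $r$ stars in which no leaf belongs to an earlier star; centers may do so. Let $W$ be the sum, over these sequences, of the product of the weights.

Fix fewer than $r$ initial stars. They use a set $V$ of at most $v$ indices. Given $(X_i)_{i\in V}$, the possible next stars with center in $V$ have expected total weight at most $v\mu^\kappa$. Those with a new center have expected total weight at most $2\lambda\mu^{\kappa-1}$. Hence $\mathbb EW\le(\kappa!\,\beta)^r$.

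If $N_\kappa>v$, no such $V$ is a cover, so some $i$ has $\sum_{j\notin V}g_{ij}\ge\kappa$. Since $g\le1$, the next stars centered at $i$ have total weight at least $\kappa(\kappa-1)\cdots1$. Thus $W\ge(\kappa!)^r$, and Markov's inequality applies.

(c) The case $n=2$ is immediate, so let $n\ge3$. Let $S_l$ be the sum over pairs among the first $l$ points, and put $Z_l=\mathbb Ee^{-uS_l}$. Jensen's inequality in $X_l$ gives $Z_l\ge e^{-u\mu}Z_{l-1}$ for $l\le n$.

Tilt the law of $(X_1,\dots,X_{n-2})$ by $e^{-uS_{n-2}}/Z_{n-2}$. Each coordinate then has density at most $Z_{n-3}/Z_{n-2}\le e^{u\mu}$ with respect to $P$. So for all $x,y$, the sum $\sum_{i\le n-2}(g(x,X_i)+g(y,X_i))$ has tilted mean at most $2\mu e^{u\mu}$. Jensen's inequality under the tilted law yields
$$-\frac{dZ_n}{du}=\binom n2\mathbb E\big[g_{n-1,n}e^{-uS_n}\big]\ge\binom n2Z_{n-2}\,\mathbb E[ge^{-ug}]\exp(-2u\mu e^{u\mu}).$$
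Divide by $Z_n\le Z_{n-2}$ and integrate, using that the last factor decreases in $u$. □

**Theorem 1** *For $n\ge2$, $t>0$ and $a=\sqrt{\lambda+t}$,*
$$\Pr(|S-\lambda|\ge t)\le3\exp\Big(-\frac{t^2}{144\,a^4}\min\Big\{a^2,\ a\log\Big(1+\frac a\mu\Big)\Big\}\Big).$$

**Proof:** Put $\epsilon=t/a^2\le1$, $\ell=\log(1+a/\mu)$ and $\varphi=\min\{a^2,a\ell\}$. Choose
$$\kappa=\lceil8a^2/\varphi\rceil,\qquad v=\min\{t/(4\kappa),\sqrt{t/2}\}.$$
Then $\max\{8,8a/\ell\}\le\kappa\le9a^2/\varphi$. By (4), $S\ge\lambda+t$ implies $T_\kappa\ge\lambda+t/2$ or $N_\kappa>v$. By Lemma 2(a), the first event has probability at most $e^{-\epsilon^2\varphi/144}$.

For the second event, note that $\kappa/\mu\ge8(e^\ell-1)/\ell\ge8e^{\ell/2}$. In particular $2\lambda+v\mu\le2a^2$. Using $\kappa!\ge(\kappa/e)^\kappa$, $a\le\kappa\ell/8$, $\ell^2\le e^\ell$ and $\kappa\ge8$, we get
$$\beta\le\frac{e\kappa}{32}\Big(\frac e8\Big)^{\kappa-1}\ell^2e^{-(\kappa-1)\ell/2}\le e^{-(\kappa-3)\ell/2}\le e^{-(\kappa+1)\ell/4}.$$
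Lemma 2(b) now gives $\Pr(N_\kappa>v)\le e^{-\ell\max\{v,\kappa\}/4}$. If $\ell<1$, then $\ell\kappa\ge8a\ge\varphi$. If $\ell\ge1$, then $\ell v\ge\epsilon\varphi/36$. In both cases the probability is at most $e^{-\epsilon^2\varphi/144}$.

For the lower tail we may assume $t\le\lambda$. Take $u=t/(8\lambda(1+\mu))$, so that $u\mu\le1/8$. By Lemma 2(c),
$$\log\mathbb Ee^{-uS}\le-\lambda u(1-u/2)(1-3u\mu)\le-\lambda u+4\lambda(1+\mu)u^2 .$$
Hence $\Pr(S\le\lambda-t)\le\exp(-t^2/(16\lambda(1+\mu)))$. This is at most $e^{-\epsilon^2\varphi/32}$, because $\varphi\le2a^2/(1+\mu)$. □

We return to $g=k(\|x-y\|^2/h^2)$ and consider small $\mu$. The functions $u\mapsto\mathbb E(e^{ug}-1-ug)/\mathbb Eg$ and their derivatives are bounded on compact sets, uniformly in $h$. So every sequence of bandwidths has a subsequence along which they converge to a smooth convex function $\psi\ge0$ with $\psi(0)=0$. For $u\ge0$ we have $\psi(-u)\le\psi(u)$, and $\psi(u)\gtrsim u^2$ by Lemma 1. Therefore
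$$I(\epsilon)=\sup_{u\ge0}\,(u\epsilon-\psi(u))\tag{5}$$
is a continuous increasing bijection of $[0,\infty)$, and $I(\epsilon)\lesssim\epsilon^2$.

**Proposition 2** *Consider a sequence of pairs $(n,h)$ along which $z\to\infty$, $L\ge z$, and the limit $\psi$ exists. Let $\epsilon>0$.*

*(a)* $\Pr(R_{n,h}\ge1+\epsilon)\ge e^{-\lambda(I(\epsilon)+o(1))}$.

*(b) If $L/z\to\infty$, then* $\Pr(|R_{n,h}-1|\ge\epsilon)\le e^{-\lambda(I(\epsilon)-o(1))}$.

**Proof:** By Lemma 1, $\lambda\to\infty$ and $\mu\to0$.

(a) Let $w=\mu^{-1/(2d)}$ and partition $\mathbb R^d$ into cubes $D$ of side $wh$. Each satisfies $nP(D)\lesssim\sqrt\mu$. A uniformly shifted grid separates two points at distance at most $\sqrt w\,h$ with probability at most $\sqrt{d/w}$. At larger distances $g\le k(w)$. By Lemma 1, we can therefore fix a shift with
$$\mathbb E[g\,\mathbb 1_{X_1,X_2\text{ separated}}]\le\sqrt{d/w}\;\mathbb Eg+\mathbb E\min(g,k(w))=o(\mathbb Eg).$$

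Take the first $\Pi$ sample points, where $\Pi$ is an independent Poisson variable with mean $n'=(1-\mu^{1/4})n$. Let $T$ be the sum of the pair weights in the cubes that contain exactly two of these points. The cubes are independent, so for every real $u$
$$\log\mathbb Ee^{uT}=\sum_D\log\Big(1+e^{-n'P(D)}\frac{n'^2}2\iint_{D\times D}(e^{ug}-1)\,dP\,dP\Big)=\lambda\big(u+\psi(u)+o(1)\big).$$
Here the terms added to $1$ are uniformly small and have a common sign.

The limit $u+\psi(u)$ is finite and differentiable on $\mathbb R$. By the Gärtner–Ellis theorem (Dembo & Zeitouni, 1998, Theorem 2.3.6), $T/\lambda$ then satisfies a large deviation principle at speed $\lambda$, with the Legendre transform of this limit as rate function. Thus $\Pr(T>(1+\epsilon)\lambda)\ge e^{-\lambda(I(\epsilon)+o(1))}$.

Finally, $T\le S$ unless $\Pi>n$. Since $\lambda\le n\mu/2$, we have $\Pr(\Pi>n)\le e^{-n\sqrt\mu/2}\le e^{-\lambda/\sqrt\mu}$, which is negligible.

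(b) Lemma 2(c) gives $\log\mathbb Ee^{-uS}\le\lambda(-u+\psi(u)+o(1))$ for $u\ge0$. This settles the lower tail.

For the upper tail, note that now $\log(1/\mu)/\sqrt\lambda\to\infty$. Fix $\zeta\in(0,\epsilon/3)$ and let $\eta=\lambda^{-2}$. The pairs of weight at most $\eta$ have expected total weight $o(\lambda)$, by Lemma 1. Apply Theorem 1 to $\eta^{-1}g\mathbb 1_{g\le\eta}$, with $t=\zeta\lambda^3$ and with $1$ in place of $\mu$. It shows that these pairs contribute at most $2\zeta\lambda$, except with probability $O(e^{-c\lambda^{3/2}})$ for some $c>0$.

Next apply Lemma 2(b) to $\mathbb 1_{g>\eta}$, whose parameters are at most $\lambda^3$ and $\lambda^2\mu$. Take $\kappa=2$ and $v=\sqrt{\zeta\lambda}$. Eventually $\beta\le\sqrt\mu$, so a cover $V$ of size at most $v$ exists, except with probability $\mu^{v/6}$. Both exceptional probabilities are $o(e^{-A\lambda})$ for every $A$.

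Among the pairs of weight greater than $\eta$, at most $v+v^2/2\le\zeta\lambda$ meet $V$, and the others are disjoint. Outside the exceptional events we thus have $S\le Y+3\zeta\lambda$, where $Y$ is the largest total weight of a family of disjoint pairs. Summing over all such families $F$, we get for $u\ge0$
$$\mathbb Ee^{uY}\le\sum_F\mathbb E\prod_{\{i,j\}\in F}(e^{ug_{ij}}-1)\le\exp\Big(\binom n2\mathbb E(e^{ug}-1)\Big)=e^{\lambda(u+\psi(u)+o(1))}.$$
Apply Markov's inequality, optimize over $u$, and let $\zeta\to0$. □

We can now show that $\Phi$ is the correct order of the exponent for every $P$.

**Proposition 3** *There are $c_1,c_2>0$, depending only on $d$ and $k$, such that for all $n\ge2$, $h>0$ and $0<\epsilon\le1$*
$$\Pr(|R_{n,h}-1|\ge\epsilon)\le3e^{-c_1\epsilon^2\Phi(n,h)}.\tag{6}$$
*For fixed $0<\epsilon\le1/4$, along any sequence with $z\to\infty$ and $C(h)\to0$, eventually*
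$$\Pr(R_{n,h}\ge1+\epsilon)\ge e^{-c_2\epsilon^{1/4}\Phi(n,h)}.\tag{7}$$

**Proof:** Theorem 1 with $t=\epsilon\lambda$ and Lemma 1 give (6).

For the terms of the sequence with $L\ge z$, we have $\lambda\asymp\Phi$. Then (7) follows from Proposition 2(a) and $I(\epsilon)\lesssim\epsilon^2$, by passing to subsequences on which $\psi$ exists.

For the other terms $\Phi=zL$, and we plant a cluster. Choose a ball $B$ of diameter $\sigma h$ with $P(B)\asymp Q(h)$, so that $P(B)\to0$. Let $n_1=\lceil\epsilon n\rceil$, and let $s$ be the least positive integer with $\binom s2k(\sigma^2)\ge4\epsilon\lambda$. Eventually $s\asymp\sqrt\epsilon\,z=o(n)$.

The probability that exactly $s$ of the first $n_1$ points lie in $B$ is at least $(n_1P(B)/s)^se^{-2n_1P(B)}$. By Lemma 1, $n_1P(B)/s\gtrsim\sqrt\epsilon\,e^{-L}$ and $n_1P(B)\lesssim\epsilon z$. The negative logarithm of this probability is therefore
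$$\lesssim\sqrt\epsilon\,z\big(L+1+\log(1/\epsilon)\big)\lesssim\epsilon^{1/4}zL.$$
Independently, by (6), the remaining points contribute at least $(1-3\epsilon)\lambda$ with probability tending to one. The two events together imply $S\ge(1+\epsilon)\lambda$. □

To pass to almost sure statements, we block in both $n$ and $h$, as Einmahl and Mason (2005) do for density estimators. For general $P$ the blocks in $h$ are defined through $\mathbb Eg$.

Let $H_n\subset(0,\infty)$ be sets of bandwidths and let $1<\rho<2$. For integers $i,b\ge0$ define the box
$$\mathcal B_{ib}=\{(n,h):\ \rho^i\le n<\rho^{i+1},\ h\in H_n,\ \rho^{-b-1}<\mathbb Eg\le\rho^{-b}\}.$$
Let $n^-$ and $n^+$ be the least and greatest integers in $[\rho^i,\rho^{i+1})$. The *corners* of the box are the pairs $(n^\pm,h)$ with $h$ occurring in the box. Put $\lambda_{ib}=\binom{n^-}2\rho^{-b-1}$. For large $i$, the values of $\lambda$ in the box and at its corners lie in $[\lambda_{ib},\rho^4\lambda_{ib}]$. Probabilities involving uncountable suprema may be read as outer probabilities.

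**Lemma 3** *(a) Let $0<\epsilon'<\epsilon$. If $\rho$ is close enough to $1$ and $i$ is large, then for all $b$*
$$\Pr\Big(\sup_{\mathcal B_{ib}}|R_{n,h}-1|>\epsilon\Big)\le2\sup_{\rm corners}\Pr(|R_{n,h}-1|\ge\epsilon').$$

*(b) Let pairs $(n_j,h_j)$ with $2^j\le n_j<2^{j+1}$ be given for infinitely many $j$. Suppose that for every integer $r\ge2$, with $n_j'=n_j-2^{j+1-r}$,*
$$\sum_{j\ge r}\Pr(R_{n_j',h_j}\ge1+\epsilon)=\infty .$$
*Then $\limsup_jR_{n_j,h_j}\ge1+\epsilon$ almost surely.*

**Proof:** (a) The sum $S_{n,h}$ is non-decreasing in both indices. If $R_{n,h}>1+\epsilon$ at a point of the box, then $S_{n^+,h}>(1+\epsilon)\lambda_{ib}$. The latter events are nested in $h$, so the probability of their union is the supremum of their probabilities. Each of them implies $R_{n^+,h}>(1+\epsilon)\rho^{-4}\ge1+\epsilon'$. Downward deviations are treated in the same way, using the events $S_{n^-,h}<(1-\epsilon)\rho^4\lambda_{ib}$.

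(b) Let $R_j'$ be the ratio computed with bandwidth $h_j$ from the $n_j'$ points $X_i$ with $2^{j+1-r}<i\le n_j$. Within a residue class of $j$ modulo $r$, these samples are disjoint. The series diverges on at least one class. By the second Borel–Cantelli lemma, almost surely $R_j'\ge1+\epsilon$ infinitely often. Since $g\ge0$, we have $R_{n_j,h_j}\ge((1-2^{1-r})^2-o(1))R_j'$. Now let $r\to\infty$. □

The next theorem is our main result. It does not use Assumption 2.

**Theorem 2** *Let $P$ be any Borel probability measure on $\mathbb R^d$, and let $H_n\subset(0,\infty)$ be arbitrary sets. Put*
$$\Delta_n=\sup_{h\in H_n}\Big|\frac{U_{n,h}}{\mathbb EU_{n,h}}-1\Big|,\qquad\Phi_n=\inf_{h\in H_n}\Phi(n,h),$$
*with $\Delta_n=0$ and $\Phi_n=\infty$ if $H_n$ is empty.*

*(a) $\Delta_n\to0$ in probability if and only if $\inf_{h\in H_n}n^2C(h)\to\infty$.*

*(b) $\Delta_n\to0$ almost surely if and only if $\sum_j\max_{2^j\le n<2^{j+1}}e^{-c\Phi_n}<\infty$ for every $c>0$.*

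*(c) $\Delta_n\to0$ completely, that is, $\sum_n\Pr(\Delta_n>\epsilon)<\infty$ for every $\epsilon>0$, if and only if $\sum_ne^{-c\Phi_n}<\infty$ for every $c>0$.*

**Proof:** Since $\min\{z^2,z\}\lesssim\Phi\le z^2$, the condition in (a) is equivalent to $\Phi_n\to\infty$. The other two conditions imply it.

*Sufficiency.* Fix $\epsilon\le1$ and choose $\rho$ as in Lemma 3(a), with $\epsilon'=\epsilon/2$. Let $\varphi_i$ be the minimum of $\Phi_n$ over $\rho^i\le n<\rho^{i+1}$. For large $i$, every corner of a non-empty box $\mathcal B_{ib}$ satisfies both $\Phi\ge\varphi_i/4$ and $\Phi\gtrsim z\asymp\rho^{i-b/2}\gtrsim1$. By Lemma 3(a) and (6), there is $c_3>0$ such that
$$\Pr\Big(\max_{\rho^i\le n<\rho^{i+1}}\Delta_n>\epsilon\Big)\le6e^{-c_3\epsilon^2\varphi_i}\sum_{b:\,\mathcal B_{ib}\ne\emptyset}e^{-c_3\epsilon^2\rho^{i-b/2}}\le A_\epsilon\,e^{-c_3\epsilon^2\varphi_i}.$$
Each dyadic block meets a bounded number of $\rho$-blocks, so the Borel–Cantelli lemma gives sufficiency in (b). Keeping a single $H_n$ and replacing the other sets by empty ones gives $\Pr(\Delta_n>\epsilon)\le A_\epsilon e^{-c_3\epsilon^2\Phi_n}$ for large $n$. This gives sufficiency in (a) and (c).

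*Necessity in (a).* If the condition fails, there are a subsequence and bandwidths $h\in H_n$ along which $\lambda\to\lambda_0<\infty$.

If $\lambda_0=0$, split the pairs at weight $\eta$. Markov's inequality gives
$$\Pr(R_{n,h}\ge1/2)\le\lambda/\eta+2\,\mathbb E\min(g,\eta)/\mathbb Eg .$$
As $\eta$ is arbitrary, Lemma 1 shows that the left side tends to zero.

If $\lambda_0>0$, then $\mu\lesssim z$ is bounded. Theorem 1 gives $\Pr(|S-\lambda|\ge t)\le3e^{-c\sqrt t}$ for large $t$, uniformly along the subsequence. Convergence of $R_{n,h}$ to $1$ in probability would therefore force $\operatorname{Var}S\to0$. However, the summands of $S$ have non-negative covariances and $\mathbb Eg\to0$. So Lemma 1 gives $\operatorname{Var}S\ge\binom n2\operatorname{Var}g\gtrsim\lambda$ eventually, a contradiction.

*Necessity in (b) and (c).* By (a) we may assume $\Phi_n\to\infty$. Suppose the relevant series diverges for some $c>0$. It still diverges after we discard all $n$ with $\Phi_n>\sqrt n$. For the remaining $n$, choose $h_n\in H_n$ with $\Phi(n,h_n)\le\Phi_n+1$. Then $z\to\infty$ and $z\lesssim\sqrt n$, so $C(h_n)\to0$.

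Fix $\epsilon\le1/4$ with $c_2\epsilon^{1/4}\le c$. In case (c), inequality (7) gives $\sum_n\Pr(R_{n,h_n}\ge1+\epsilon)=\infty$.

In case (b), let $n_j$ minimize $\Phi_n$ among the remaining $n$ in the $j$-th dyadic block. Apply (7) at $(n_j',h_{n_j})$. Since $\Phi$ increases in $n$, the hypothesis of Lemma 3(b) holds. Hence $\limsup\Delta_n\ge\epsilon$ almost surely. □

In particular, $n^2C(h_n)/(\log\log n)^2\to\infty$ suffices for the strong law under every $P$. On a submanifold the square can be removed, and the error at the threshold can be computed.

**Theorem 3** *Let Assumption 2 hold, and let $h_n\le h_n'\to0$ with $n^2h_n^m\to\infty$. Put*
$$\Lambda_j=\min_{2^j\le n<2^{j+1}}n^2h_n^m,\qquad\gamma=\inf\Big\{c>0:\sum_je^{-c\Lambda_j}<\infty\Big\}\in[0,\infty].$$
*Let $I$ be given by (5), with $\psi$ the limit in (2), and set $I^{-1}(\infty)=\infty$. Then almost surely*
$$\limsup_{n\to\infty}\,(U_{n,h_n}-\theta)=\limsup_{n\to\infty}\sup_{h_n\le h\le h_n'}|U_{n,h}-\theta|=\theta\,I^{-1}(2\gamma/\theta).$$

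**Proof:** Let $H_n=[h_n,h_n']$. By Proposition 1, uniformly on $H_n$ we have $\mathbb EU_{n,h}\to\theta$ and $\lambda\sim\theta n^2h^m/2$. So we may work with $R_{n,h}$. In this proof constants may depend on $P$.

*The cluster term is summable.* We claim that for every $c>0$
$$\sum_j\ \sup_{2^j\le n<2^{j+1},\ h\in H_n}e^{-czL}<\infty.\tag{8}$$
If $2^{-b-1}<h\le2^{-b}$, then $z\asymp2^{j-bm/2}$. Also $z\to\infty$ uniformly on $H_n$, and $L\gtrsim1$. For large $j$ we therefore have $j\ge bm/2$ and $czL\ge3L_b+c'2^{j-bm/2}$, with some $c'>0$. Up to finitely many terms, the series is at most
$$\sum_be^{-3L_b}\sum_{j\ge bm/2}\exp(-c'2^{j-bm/2}).$$
The inner sum is bounded uniformly in $b$, so (3) proves (8).

*Upper bound.* Assume $\gamma<\infty$, and take $\epsilon>\epsilon'$ and $J$ with $I(\epsilon')>J>2\gamma/\theta$. There is $A\ge1$ such that
$$\Pr(|R_{n,h}-1|\ge\epsilon')\le e^{-J\lambda}\qquad\text{whenever }h\le1/A,\ z\ge A,\ L\ge Az.\tag{9}$$
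Otherwise, a sequence of counterexamples with $A\to\infty$ would contradict Proposition 2(b).

Split $H_n$ according to whether $L\le2Az$. On the part where this holds, $\Phi\ge zL/(2A)$. By (8) and Theorem 2(b), almost surely $R_{n,h}\to1$ uniformly on this part.

Form the boxes from the other part. For large $i$ their corners satisfy the conditions in (9). By Lemma 3(a), a deviation greater than $\epsilon$ in $\mathcal B_{ib}$ has probability at most $2e^{-J\lambda_{ib}}$. The numbers $\lambda_{ib}$ form a geometric progression in $b$, and for non-empty boxes
$$\lambda_{ib}\ge\tfrac12\rho^{-5}\theta\min_{\rho^i\le n<\rho^{i+1}}n^2h_n^m .$$
The sum over $b$ is thus at most a constant times its largest term. The resulting series in $i$ converges once $\rho$ is so close to $1$ that $J\rho^{-5}\theta/2>\gamma$. By the Borel–Cantelli lemma, $\limsup_n\sup_{H_n}|R_{n,h}-1|\le\epsilon$ almost surely.

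*Lower bound.* Assume $\gamma>0$, and take $\epsilon>0$ and $c$ with $\theta I(\epsilon)/2<c<\gamma$. Then $\sum_je^{-c\Lambda_j}=\infty$. Let $n_j$ attain $\Lambda_j$.

If $L<z$ at $(n_j,h_{n_j})$, then $\Lambda_j\asymp z^2\ge zL$. By (8), these $j$ contribute a finite amount to the series, and we discard them. For the remaining $j$, Proposition 2(a) applies at $(n_j',h_{n_j})$ and eventually gives
$$\Pr(R_{n_j',h_{n_j}}\ge1+\epsilon)\ge e^{-c\Lambda_j}.$$
By Lemma 3(b), $\limsup R_{n,h_n}\ge1+\epsilon$ almost surely.

Letting $\epsilon$ tend to $I^{-1}(2\gamma/\theta)$ in both bounds finishes the proof. □

**Corollary 1** *Let Assumption 2 hold and let $h_n\to0$. Then $U_{n,h_n}\to\theta$*

- *in probability if and only if $n^2h_n^m\to\infty$,*
- *almost surely if and only if $\sum_je^{-c\Lambda_j}<\infty$ for every $c>0$.*

*The condition $n^2h_n^m/\log\log n\to\infty$ is sufficient for almost sure convergence. It is also necessary if $n^2h_n^m$ is non-decreasing.*

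**Proof:** The first equivalence follows from Theorem 2(a) and Proposition 1. The second then follows from Theorem 3. If $\Lambda_j/\log j\to\infty$, all the series converge. Conversely, if $\Lambda_j$ is non-decreasing and all the series converge, then $je^{-c\Lambda_j}$ is bounded for each $c>0$. Hence $\Lambda_j/\log j\to\infty$. □

## 3. The Algorithm

Given $N$ points, the algorithm of Hein and Audibert (2005) starts from their mean nearest neighbor distance $\hat h$. This scale is random, and on a compact manifold $N\hat h^m$ stays bounded. It therefore lies outside the range of their theorem. It is covered by Theorem 2, as we now show. In this section Assumption 2 holds and $\mathbb E\|X_1\|<\infty$.

### 3.1. First Step: Locating the Scale

**Lemma 4** *Almost surely $\hat h\to0$, and $\hat h\ge\frac12N^{-3/(2m)}$ for all large $N$.*

**Proof:** Fix $j$. For $i>j$, the nearest neighbor distance of $X_i$ is at most $\min_{l\le j}\|X_i-X_l\|$. The ordinary strong law gives
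$$\limsup\hat h\le\int\min_{l\le j}\|x-X_l\|\,dP(x).$$
The sample is almost surely dense in the support of $P$. By dominated convergence, the right side tends to zero as $j\to\infty$.

Now apply Corollary 1 to the indicator kernel with $h=N^{-3/(2m)}$. Almost surely, only $O(\sqrt N)$ pairs are within distance $h$. So eventually at least half of the nearest neighbor distances exceed $h$. □

### 3.2. Second Step: Reading off the Dimension

For each candidate dimension $l\le l_{\max}$ and each $r=1,\dots,5$, the algorithm uses
$$n=\lfloor N/r\rfloor,\qquad h_{l,r}=\hat h\Big(\frac{N\log n}{n\log N}\Big)^{1/l}.$$
It splits the data by index modulo $r$ into subsamples of size $n$. It averages their one-sample and two-sample U-statistics at bandwidth $h_{l,r}$, normalized by $h_{l,r}^{-l}$, to obtain $\bar U_{l,r}$. It then fits a line to the five points $(\log h_{l,r},\log\bar U_{l,r})$ by least squares with weights $1/r$. The output is the $l$ with the smallest absolute slope.

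**Corollary 2** *Almost surely, the slope for candidate $l$ tends to $m-l$. If $m\le l_{\max}$, the algorithm therefore returns $m$ for all large $N$.*

**Proof:** For $H_n=[n^{-7/(4m)},\infty)$, the quantity $\Phi_n$ is at least of order $n^{1/8}$, so Theorem 2(b) applies. We use it for each residue class and for each union of two classes. These are finitely many i.i.d. sequences.

We have $h_{l,r}/\hat h\to r^{1/l}$. By Lemma 4, the bandwidths tend to zero and eventually lie in $H_n\subset H_{2n}$. So all one-sample statistics, normalized by $h^{-m}$, tend to $\theta$.

A two-sample sum equals the sum over the union minus the two one-sample sums. Its normalized limit is thus $2\theta-\theta/2-\theta/2=\theta$. Hence
$$\log\bar U_{l,r}=(m-l)\log h_{l,r}+\log\theta+o(1).$$
The differences between the five abscissae converge to non-zero constants, so the fitted slope tends to $m-l$. □

## 4. Examples

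Constants in this section may depend on $P$, and $h_n\to0$.

### 4.1. The critical bandwidth

Let Assumption 2 hold and let $n^2h_n^m\sim A\log\log n$ with $0<A<\infty$. Then $\gamma=1/A$. For the indicator kernel, $\psi(u)=e^u-1-u$. By Theorem 3, almost surely $\limsup|U_{n,h_n}/\theta-1|$ is the positive solution $\epsilon$ of
$$(1+\epsilon)\log(1+\epsilon)-\epsilon=\frac2{A\theta}.$$
At this bandwidth the statistic converges in probability but not almost surely.

### 4.2. Bounded densities and Cantor measures

Suppose $C(h)\asymp Q(h)\asymp h^s$ for $h\le1$. This holds with $s=m$ for a bounded density on a compact submanifold, and with $s=\log2/\log3$ for the Cantor measure. Then $L\asymp\log(1+n/z)$, and for $h\le1/2$
$$\Phi(n,h)\asymp\min\{n^2h^s,\ nh^{s/2}\log(1/h)\}.$$
For $s=m$, this replaces the exponent $nh^m$ of Hein and Audibert (2005). By (7), its order cannot be improved.

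If $z\to\infty$, then $zL/\log n\to\infty$, so the cluster term drops out of both series in Theorem 2. For non-decreasing $n^2h_n^s$, the ratio $R_{n,h_n}$ therefore tends to $1$

- completely if and only if $n^2h_n^s/\log n\to\infty$,
- almost surely if and only if $n^2h_n^s/\log\log n\to\infty$.

In particular, no proof through complete convergence can reach the almost sure threshold.

### 4.3. A density with a pole

Let $P$ have density proportional to $\|x\|^{\alpha-d}$ on the unit ball of $\mathbb R^d$. For $\alpha>d/2$ the density is square integrable, and Corollary 1 applies with $m=d$.

For $0<\alpha<d/2$ and $h\le1$, we have $P(B(0,h))=h^\alpha$ and $P(B(x,h))\lesssim h^d\max\{\|x\|,h\}^{\alpha-d}$. It follows that $Q(h)\asymp h^\alpha$ and, by integration, $C(h)\asymp h^{2\alpha}$. Thus $L\asymp1$. For non-decreasing $nh_n^\alpha$, Theorem 2(b) shows that $R_{n,h_n}\to1$ almost surely if and only if
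$$n^2C(h_n)/(\log\log n)^2\to\infty.$$
So the square cannot be removed for general measures.

## 5. Discussion

We have characterized weak, almost sure and complete convergence of the normalized correlation integral, for every distribution on $\mathbb R^d$ and every choice of bandwidth sets. The criteria do not depend on the kernel. For square integrable densities on a submanifold with controlled volume growth, the almost sure criterion depends only on the dimension. The admissible scales extend from about $n^{-1/m}$ down to about $n^{-2/m}$, a range that includes the nearest neighbor scale used in practice.

Two questions remain open. The bounds (6) and (7) agree in their dependence on $n$, $h$ and $P$, but not on $\epsilon$. Also, we have computed the exact almost sure error only under Assumption 2.
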